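# Approximation Limits of Heterogeneous Spectrum Auctions with Channel Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a secondary spectrum market, a user asks for a given amount of transmission time inside a time window, and each channel is idle during its own set of time slots. Huang et al. proposed a constant-factor auction for requests that stay on one channel. They left open the case in which several channels may serve a request.

In this paper, we determine how far a constant factor extends, for slotted time and users who occupy one channel at a time. Suppose a request may switch channels at most $k-1$ times. For every sufficiently large $k$, no polynomial-time algorithm approximates the social efficiency within $k/9$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when all values are equal. This is tight up to a constant: we give an auction that is truthful in expectation and has factor $17k+2$. If a request may instead switch freely but use only two distinct channels, approximation within $n^{1-\varepsilon}$ is NP-hard for $n$ requests. With no limit of either kind, a constant factor is possible again: an auction that is truthful in expectation achieves factor $82$ in expected polynomial time.

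## I. Introduction

A licensed channel is idle only while its primary user is silent, and the silent periods differ from channel to channel. An auction can sell this idle time to the secondary users who value it most. Many of these users do not need a fixed interval. They need a certain total transmission time between an arrival time and a deadline.

Huang et al. [1] studied this market under the rule that all the time given to a request comes from one channel. They presented an optimal VCG auction, and a greedy auction with stated approximation factor $6+4\sqrt2$. The single-channel rule can be costly, since a request may fit on no single channel while two channels together could carry it. The first open question of [1] concerns requests that are served by several channels of one local market.

Scheduling theory suggests that a constant factor should survive. On identical, always-available machines, a schedule without migration that is within a factor $6+\varepsilon$ of the best migratory schedule can be found in polynomial time [2], [3]. This gives a constant factor under every limit on migration. Moreover, a request does not name any channel, so it has no evident way to demand a particular bundle of resources.

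In this paper, we show that differences in idle time suffice to force such demands. The achievable factor then depends on how switching is limited.

| Rule for each request | Lower bound | Auction |
|---|---|---|
| At most $k-1$ switches | $k/9$ for large $k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ | $17k+2$ |
| At most $q$ distinct channels, fixed $q\ge2$ | $n^{1-\varepsilon}$, unless $\mathrm P=\mathrm{NP}$ | $n$ (trivial) |
| No limit | none claimed | $82$ |

The main contribution is the first lower bound. We design idle periods so that every request has just one adequate route through the channels. Requests that agree on a label of a constraint satisfaction problem rotate together around a ring of channels, while requests that disagree collide. Both lower bounds hold for unit values, and they apply to all algorithms, truthful or not.

The auctions with factors $17k+2$ and $82$ are truthful in expectation for both values and durations. They rest on a counting lemma for preemptive schedules: after uncrossing, few different sets of requests are ever served together. The factor $82$ also applies to weighted preemptive throughput with migration when the number of machines varies arbitrarily from slot to slot.

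Section II defines the models. Section III proves the lower bounds, and Section IV designs the auctions. Section V discusses earlier work, and Section VI concludes.

## II. Preliminaries

### A. Spectrum Market Model

We consider one local market of [1], with a complete conflict graph and zero reservation price. There are $m$ channels and $T$ unit time slots. The input contains an $m\times T$ table that tells which channels are available in which slots. Thus *polynomial time* allows a polynomial dependence on $T$.

There are $n$ requests, called **jobs**. Job $I_j$ has a value $v_j\ge0$, a window $W_j$ of consecutive slots, and a positive integer duration $t_j$. A **plan** for $I_j$ chooses $t_j$ distinct slots of $W_j$ and one available channel in each. An allocation gives plans to some jobs, the winners, so that no channel is used twice in one slot.

### B. Channel Switching Models

List the slots of a plan in time order. A **segment** is a maximal run of this list on one channel. A job may be interrupted within a segment, and other jobs may use the channel in the meantime. We study three models.

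1. In the **$k$-segment model**, a plan has at most $k$ segments, that is, at most $k-1$ switches.
2. In the **$q$-channel model**, a plan uses at most $q$ distinct channels, chosen by the auctioneer.
3. In the **free model**, every plan is allowed.

Both $k=1$ and $q=1$ give the single-channel rule of [1].

### C. Economic Requirements and Design Target

The **social efficiency** is the total value of the winners. An algorithm has approximation factor $\alpha$ if its expected social efficiency is always at least $1/\alpha$ times the optimum in the same model.

Values and durations are private, and windows are public. A job obtains $v_j$ if it receives at least $t_j$ slots of its window, and nothing otherwise. Its utility is this amount minus its payment. An auction is **truthful in expectation** if no job can raise its expected utility by misreporting its value, its duration or both, whatever the other jobs report. This is the randomized form of the value-SP and time-SP requirements of [1].

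## III. Lower Bounds for Limited Switching

In this section, we first reduce a constraint satisfaction problem to the $k$-segment model. We then treat the $q$-channel model.

### A. The Source Problem

An instance of Max 2-CSP consists of variables, a finite label set $\Sigma$, and constraints. Each constraint joins two variables and lists the pairs of labels that it allows. The goal is a labeling that satisfies as many constraints as possible. The *degree* is the largest number of constraints on one variable. We use the following result, which sharpens [4].

**Theorem 1** (Minzer and Zheng [5]). *For every $\eta>0$ and all sufficiently large $\Delta$, approximating Max 2-CSP of degree at most $\Delta$ within $(1/2-\eta)\Delta$ is NP-hard under randomized reductions.*

Fix $k\ge6$ and write
$$k=2\Delta+1+g,\qquad \Delta\text{ even},\quad 1\le g\le4 .$$
Put $h=\Delta+1$, which is odd. For now, take a bipartite instance of degree at most $\Delta$, in which every constraint joins a variable of $U$ to a variable of $V$. By König's edge-coloring theorem, we can color the constraints with $1,\dots,\Delta$ so that those on a common variable have different colors. Colors are read modulo $h$.

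### B. Market Construction

**Channels.** For each constraint $c$, create a **chain** of channels $c^0,\dots,c^g$, all with the color of $c$. Each variable has a **ring** of channels. The ring of $u\in U$ contains $c^0$ for every constraint $c$ on $u$. The ring of $w\in V$ contains $c^g$ for every constraint $c$ on $w$. Add new channels until each ring has exactly one channel of each color $0,\dots,\Delta$. The rings are pairwise disjoint.

**Points.** We place a sequence of points on the time axis, divided into a left part, a middle part and a right part. At each point, exactly one channel has a **peak** and exactly one has a **valley**.

- The right part consists of one **zone** for each $(w,\sigma)\in V\times\Sigma$, in any order. A zone has $\Delta^2+\Delta$ consecutive points, numbered $1,2,\dots$ from left to right. At point $i$, the channel of color $-i$ in the ring of $w$ has the peak. The channel of color $1-i$ in that ring has the valley.
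- The left part has one zone of the same size for each $(u,\sigma)\in U\times\Sigma$, numbered from right to left. At point $i$, the channel of color $1-i$ in the ring of $u$ has the peak. The channel of color $-i$ in that ring has the valley.
- The middle part has $g$ consecutive points for each constraint $c$. At the $i$-th of them, $c^{i-1}$ has the peak and $c^i$ has the valley.

Thus a switch from the peak channel to the valley channel changes the color by $-1$ on the left, by $0$ in the middle, and by $+1$ on the right.

**Availability.** Let $L$ be the number of points, and index them by consecutive integers. Let $\delta(p)$ be the distance of point $p$ from the middle part, with $\delta(p)=0$ inside it. Put $K=2kL$ and $C=2(K+L)+1$. For a channel $s$, define
$$
\varphi_s(p)=\begin{cases}K+\delta(p)&\text{if $s$ has a peak at $p$,}\\ -K-\delta(p)&\text{if $s$ has a valley at $p$,}\\ 0&\text{otherwise.}\end{cases}
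$$
The time between points $p$ and $p+1$ is a **step** of $2C$ slots. Channel $s$ is available in exactly the first
$$C+\varphi_s(p+1)-\varphi_s(p)\tag{1}$$
slots of this step. This number lies between $1$ and $2C-1$. The whole availability table has polynomial size.

A **route** between two points assigns a channel to every step between them. Its **legs** are its maximal runs of steps on one channel. Its **capacity** is the sum of (1) over its steps, each taken for the assigned channel. The sum telescopes on each leg, so the capacity is $C$ times the number of steps, plus the **score**
$$\sum_{\text{legs}}\bigl(\varphi_s(\text{end})-\varphi_s(\text{start})\bigr),\tag{2}$$
where $s$ is the channel of the leg.

**Jobs.** Create a job of value $1$ for each constraint $c=(u,w)$ and each pair $(\sigma,\sigma')$ that $c$ allows. Let $b\in\{1,\dots,\Delta\}$ be the color of $c$. For $a=0,\dots,\Delta$, put
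$$i_a=h-b+a\Delta .$$
Then $1\le i_a\le\Delta^2+\Delta$ and $-i_a\equiv b+a\pmod h$. Let $\ell_a$ be point number $i_a$ of zone $(u,\sigma)$, and let $r_a$ be point number $i_a$ of zone $(w,\sigma')$.

The window of the job runs from $\ell_\Delta$ to $r_\Delta$. Its **intended route** is as follows.

1. For $a=\Delta,\dots,1$, go from $\ell_a$ to $\ell_{a-1}$ on the channel of color $b+a$ in the ring of $u$.
2. Go from $\ell_0$ to $r_0$ on $c^0,\dots,c^g$, switching at the middle points of $c$.
3. For $a=1,\dots,\Delta$, go from $r_{a-1}$ to $r_a$ on the channel of color $b+a$ in the ring of $w$.

This route has $2\Delta+g+1=k$ legs, each running from a valley of its channel to a peak. It visits every channel of both rings. The duration of the job is the capacity of this route.

### C. Theoretical Analysis

The job states only its window and duration. We first show that these determine its route.

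**Lemma 2.** *Among routes across a job's window with at most $k$ legs, the intended route is the only one of maximum capacity.*

*Proof.* Take such a route whose score is at least that of the intended route, and hence at least $2kK$.

Each leg contributes two terms to (2). A term is at most $K+L$, and it is positive only if it comes from a start at a valley or an end at a peak. Since $(2k-1)(K+L)<2kK$, the route has exactly $k$ legs, each from a valley to a peak. So every switch goes from the peak channel of a point to its valley channel, and the score is
$$2kK+\delta(\ell_\Delta)+\delta(r_\Delta)+2\sum_{p\text{ a switching point}}\delta(p).\tag{3}$$

The route starts in a ring of $U$ and ends in a ring of $V$. It can pass between these only by traversing one chain, so it switches exactly $g$ times in the middle. Suppose it switches $\lambda$ times on the left and $\rho$ times on the right. Then $\lambda+\rho=2\Delta$.

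The first and last channels both have color $b+\Delta$, so $h$ divides $\rho-\lambda$. This difference is even and $h$ is odd, so $2h$ divides it. As $|\rho-\lambda|\le2\Delta<2h$, we get $\lambda=\rho=\Delta$.

Let $p_0<\dots<p_{\Delta-1}$ be the switching points on the right, and put $p_\Delta=r_\Delta$. The peak at $p_a$ has color $b+a$. We show $p_a\le r_a$ by downward induction. If $p_{a+1}\le r_{a+1}$, then $p_a<r_{a+1}$. No point strictly between $r_a$ and $r_{a+1}$ has a peak of color $b+a$, because peak colors in a zone have period $h>\Delta$. Hence $p_a\le r_a$.

By symmetry, each switching point on the left is also no farther from the middle than the intended one. By (3), all these points must equal the intended ones. The peak at $r_0$ belongs to $c^g$, so the chain used is that of $c$. The switching points determine the channels, and the route is the intended one. ∎

We say that two jobs **clash** if their intended routes use the same channel in some step.

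**Lemma 3.** *A set of jobs can all win in the $k$-segment model if and only if no two of them clash.*

*Proof.* If there is no clash, give each job all available slots along its intended route.

Conversely, consider any plan for a job with at most $k$ segments. To each step in which the job is served, assign the channel that serves it last in that step. To every other step of the window, assign the channel of the nearest earlier served step, or of the first served step if there is no earlier one. This gives a route with at most $k$ legs.

In each step, the available slots of the assigned channel form a prefix that includes the job's last slot there. So the job receives at most the number (1) of slots in that step. The capacity of the route is therefore at least the job's duration. By Lemma 2, the route is the intended one, and equality holds in every step.

Thus, in every step of its window, the job occupies the last available slot of its intended channel. Two clashing jobs cannot both do so. ∎

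**Lemma 4.** *Two distinct jobs clash if and only if they give different labels to a common variable.*

*Proof.* Two distinct jobs of one constraint disagree on a label, and they clash on its chain. Now take jobs $I,I'$ of different constraints $c,c'$. They can meet only in the ring of a common variable. By symmetry, consider a common variable $w\in V$.

Case 1: The labels of $w$ differ. Say the zone of $I$ precedes the zone of $I'$. Then $I'$ stays on $(c')^g$ throughout the zone of $I$. In that zone, $I$ moves through every channel of the ring, so the jobs clash.

Case 2: The labels of $w$ agree, so the jobs have the same zone. Let their colors be $b>b'$. Before the zone, the only channels of this ring that they use are $c^g$ and $(c')^g$, respectively. In the zone, each job switches once every $\Delta$ points, and $I$ starts $b-b'<\Delta$ points before $I'$.

At any step in both windows, their numbers of switches in the zone therefore satisfy $a-a'\in\{0,1\}$. Their current colors differ by
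$$(b-b')+(a-a')\in\{1,\dots,\Delta\},$$
which is nonzero modulo $h$. So they do not meet in this ring. ∎

**Theorem 5.** *For every sufficiently large fixed $k$, no randomized polynomial-time algorithm has approximation factor $k/9$ in the $k$-segment model, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when all values are $1$.*

*Proof.* By Lemmas 3 and 4, an allocation with $z$ winners yields a labeling that satisfies at least $z$ constraints. Conversely, a labeling that satisfies $z$ constraints yields $z$ winners. So a factor $k/9$ for the market gives the same factor for bipartite Max 2-CSP of degree at most $\Delta$.

Given a general instance of degree at most $\Delta$, put each variable into $U$ or $V$ at random and keep the constraints between the two sides. In expectation, at least half of the optimum remains. We obtain the expected approximation factor
$$\frac{2k}{9}\le\frac{4\Delta+10}{9}\le0.45\Delta\qquad(\Delta\ge200).$$
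Repeating the procedure and keeping the best labeling gives the factor $0.46\Delta$ with high probability. Theorem 1 now implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### D. A Limit on the Number of Channels

Limiting the number of distinct channels, while leaving switches free, makes the problem much harder.

**Theorem 6.** *For every fixed $q\ge2$ and $\varepsilon>0$, approximation within $n^{1-\varepsilon}$ in the $q$-channel model is NP-hard, even when all $n$ jobs are identical.*

*Proof.* Approximating the maximum independent set of an $n$-vertex graph within $n^{1-\varepsilon}$ is NP-hard [6]. Given such a graph, create a channel $s_0$ and $q-1$ groups of $n$ channels each. The first group consists of $s_1,\dots,s_n$, one channel for each vertex. The time axis has the following blocks.

- An initial block has $n$ slots, in which only $s_0$ is available.
- Each group has a block of $2n$ slots, in which exactly its channels are available.
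- Each edge has a block of $2n$ slots. The available channels are $s_0$ and those $s_i$ for which $i$ is not an endpoint of the edge.

There are $n$ jobs, each with value $1$, the whole time axis as its window, and duration $T-n+1$.

A winner misses only $n-1$ slots. It is therefore served in the initial block, and in more than half of every other block. So it uses $s_0$ and a channel from each group, which exhausts its $q$ channels. In particular, it uses exactly one $s_i$ with $i\ge1$.

Two winners cannot use the same $s_i$, since each needs it for more than half of the first group's block. They cannot use channels of adjacent vertices either, since each would need $s_0$ for more than half of that edge's block. Hence the winners give an independent set of the same size.

Conversely, take one job for each vertex $i$ of an independent set. Give it slot $i$ of the initial block, and the $i$-th channel of each group throughout that group's block. Give it $s_0$ in the blocks of edges at $i$, and $s_i$ in the other edge blocks. These plans form an allocation. ∎

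For fixed $q$, we can test whether a job fits alone by trying all sets of $q$ channels. A second-price auction among the jobs that fit is truthful and has factor $n$. So the exponent in Theorem 6 cannot be improved.

## IV. Auction Mechanism Design

We now show that Theorem 5 is tight up to a constant, and that the free model admits a constant factor. We follow the framework of Lavi and Swamy [7], which turns a scaled fractional optimum into a lottery over allocations. The work lies in constructing the lottery.

### A. Spectrum Allocation Mechanism

Introduce a variable $x_{j,P}\ge0$ for each job $I_j$ and each plan $P$ allowed in the model. Write $y_j=\sum_Px_{j,P}$, and consider the linear program
$$
\max\sum_jv_jy_j\quad\text{s.t.}\quad y_j\le1\ \ \forall j,\qquad \sum_{j}\ \sum_{P\text{ uses }s\text{ in }\tau}x_{j,P}\le1\ \ \forall s,\tau .\tag{4}
$$
Its optimum is at least the optimal social efficiency.

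The plans of a job are the paths of an acyclic network. A node records the current slot, the last channel used, the number of segments so far, and the number of slots received. For the free model, take $k=T$. So (4) is equivalent to a flow program of polynomial size. Path decomposition gives an optimal solution with polynomially many positive variables.

> **Algorithm 1: Lottery Auction**
>
> Let $\alpha=17k+2$ in the $k$-segment model, and $\alpha=82$ in the free model.
>
> 1. Solve (4) for the reported values and durations.
> 2. Construct an explicit lottery over allocations in which each $I_j$ wins with probability $\omega_j\ge y_j/\alpha$.
> 3. Draw an allocation, and keep each of its winners $I_j$ with probability $y_j/(\alpha\omega_j)$.
> 4. Charge the remaining winners according to (6).

Each job thus wins with probability exactly $y_j/\alpha$. The rest of this subsection implements Step 2.

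A **piece** is a window together with a set of slots in it, in which the piece is *served*. Order a family of pieces by the ends of their windows, breaking ties arbitrarily, and denote the order by $\prec$. Pieces $X\prec Y$ **cross** if there are slots $\tau<\tau'$ in the window of $X$ such that $Y$ but not $X$ is served in $\tau$, and $X$ but not $Y$ is served in $\tau'$.

In this situation $\tau'$ also lies in the window of $Y$, so the two pieces can exchange these slots. The exchange preserves the number of slots of each piece and the number of pieces in each slot. It increases the sum of (rank of the piece)$\times$(slot number) over all served pairs, which is a polynomially bounded integer. So in polynomial time we reach an **uncrossed** family. Every subfamily of it is uncrossed as well.

**Lemma 7.** *In an uncrossed family of $N$ pieces, at most $(r+1)N$ different sets of size $r\ge1$ occur as the set of all pieces served in a slot.*

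*Proof.* Let $\tau_1<\tau_2<\cdots$ be the slots with exactly $r$ pieces, and let $A_1,A_2,\dots$ be their sets. At most $N$ of these sets contain a piece that is absent from all earlier ones.

Consider any other index $i$ with $A_i\ne A_{i-1}$. Choose $X\in A_{i-1}\setminus A_i$ and $Y\in A_i\setminus A_{i-1}$. Since $Y$ occurs in an earlier set, its window contains $\tau_{i-1}$. If $Y\prec X$, the pieces would cross at $\tau_{i-1}$ and $\tau_i$. So $X\prec Y$. Charge $i$ to $X$, and call $Y$ a *partner* of $X$.

Whenever $X$ is served after $\tau_i$, so is $Y$, because otherwise they would cross at $\tau_i$ and that slot. Hence, if a later index $i'$ is charged to $X$, the set $A_{i'-1}$ contains $X$ and all its previous partners. The new partner lies outside this set, so all partners are distinct. Since the set has size $r$, each piece is charged at most $r$ times. ∎

Let $D\ge2$ be an integer, and give each slot an integer capacity $\mu_\tau\ge0$. An **overload** is a set of $r\ge2$ pieces that are all served in some slot with $\mu_\tau=r-1$. The next lemma uses the sampling argument of Clarkson and Shor [8], as applied to capacities in [9].

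**Lemma 8.** *Suppose an uncrossed family of $N$ pieces has at most $D\mu_\tau$ pieces in each slot $\tau$. Then it has at most $(r+1)N(eD)^{r-1}$ overloads of size $r$.*

*Proof.* Keep each piece independently with probability $1/D$. Fix an overload of size $r$ and a slot that witnesses it. The kept pieces of that slot are exactly this overload with probability at least
$$D^{-r}(1-1/D)^{(D-1)(r-1)}\ge D^{-r}e^{-(r-1)} .$$
By Lemma 7, the expected number of overloads for which this happens is at most $(r+1)N/D$. The bound follows. ∎

Now let $D$ be the larger of $2$ and the number of positive variables in our solution of (4). For each positive variable, make $\lfloor Dx_{j,P}\rfloor$ **copies** of the plan $P$. Also make one **spare** allocation in which $I_j$ alone wins with $P$. Add empty allocations, if needed, to have $D$ spares. Then
$$\#\{\text{copies of }I_j\}+\#\{\text{spares of }I_j\}\ge Dy_j .\tag{5}$$
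Each job has at most $D$ copies, and at most $D$ copies use any given channel in any given slot.

**Lemma 9.** *In the $k$-segment model, Step 2 can be performed in polynomial time with $\alpha=17k+2$.*

*Proof.* Treat each segment of each copy as a piece, whose window runs from its first slot to its last. Uncross the pieces on each channel separately. The pieces of one copy have disjoint windows, so the copy remains a plan with at most $k$ segments.

Join two copies by an edge if they belong to the same job or use the same channel in the same slot. Let $F$ be any nonempty set of copies. It has at most $k|F|$ pieces. Apply Lemma 8 on each channel with $r=2$ and $\mu_\tau=1$. This shows that $F$ spans at most $3ekD|F|$ edges of the second kind. So some copy has at most $6ekD+D-1$ neighbors in $F$.

Repeatedly remove a copy of minimum degree, and color greedily in the reverse order. Since $6e<17$, a palette of $(17k+1)D$ colors suffices. Each color class, possibly empty, is an allocation. Choose uniformly among these classes and the $D$ spares. By (5), $I_j$ wins with probability at least $y_j/(17k+2)$. ∎

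**Lemma 10.** *In the free model, Step 2 can be performed in expected polynomial time with $\alpha=82$.*

*Proof.* Let $\mu_\tau$ be the number of channels available in slot $\tau$. Forget the channels of the copies, treat each copy of $I_j$ as one piece with window $W_j$, and uncross the whole family. Slot $\tau$ has at most $D\mu_\tau$ pieces. A set of copies with no overload and at most one copy of each job gives an allocation, since channels can be assigned separately in each slot.

A *sample* contains each copy independently with probability $p=1/(40D)$. For a set $F$ of copies, call $X\in F$ **$F$-safe** in a sample $R$ if $X\in R$, and $R\cap F$ contains neither an overload that includes $X$ nor another copy of the same job.

Let $F$ be nonempty, and put $\theta=eDp=e/40$. Consider the probability that $X$ is not $F$-safe, given $X\in R$. By Lemma 8 and a union bound, its average over $X\in F$ is at most
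$$Dp+\sum_{r\ge2}r(r+1)\theta^{r-1}=\frac1{40}+\frac{2}{(1-\theta)^3}-2<\frac12 .$$
So some $X_F\in F$ is $F$-safe with probability at least $1/(80D)$.

Let $N$ be the number of copies, and draw $M=(N+1)(6480D)^2$ independent samples. By Hoeffding's inequality, $X_F$ is $F$-safe in fewer than $M/(81D)$ of them with probability at most $e^{-2(N+1)}$. Hence, with probability at least $1/2$, this happens for no $F$.

Start with $F$ equal to the set of all copies, and repeat the following until $F$ is empty.

1. Find a copy that is $F$-safe in at least $M/(81D)$ samples.
2. Delete it from the samples in which it is not $F$-safe.
3. Remove it from $F$.

These deletions do not affect the copies still in $F$. So the process finishes with probability at least $1/2$. If it gets stuck, we restart with new samples.

At the end, no sample contains an overload or two copies of one job, because the member processed first would have been deleted. Every copy remains in at least $M/(81D)$ samples. Choose a uniform sample with probability $81/82$, and a uniform spare otherwise. By (5), $I_j$ wins with probability at least $y_j/82$. ∎

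### B. Payment Calculation

Let $O_{-j}$ be the optimum of (4) without $I_j$. Using the reported values, a winner $I_j$ pays
$$p_j=\frac1{y_j}\Bigl(O_{-j}-\sum_{i\ne j}v_iy_i\Bigr),\tag{6}$$
and a loser pays nothing.

Deleting $I_j$ from the solution shows that the bracket is nonnegative. The optimum of (4) is at least $O_{-j}$, so the bracket is at most $v_jy_j$. Thus a winner's payment lies between $0$ and its bid, and the bracket vanishes when $y_j=0$.

### C. Theoretical Analysis of the Auction

**Theorem 11.** *Algorithm 1 is truthful in expectation, and a truthful job never has negative utility. In the $k$-segment model, for every $k\ge1$, it has approximation factor $17k+2$ and runs in polynomial time. In the free model, it has approximation factor $82$ and runs in expected polynomial time.*

*Proof.* Lemmas 9 and 10 give the running times. The expected social efficiency is $\sum_jv_jy_j/\alpha$, which gives the factors. The bound on payments gives nonnegative utility.

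Fix the reports of the other jobs, and let $(v_j,t_j)$ be the true value and duration of $I_j$. If it reports a duration below $t_j$, it never receives enough slots, so its utility is at most $0$.

Suppose it reports any value and a duration of at least $t_j$, and let $y'$ be the resulting solution of (4). Its expected utility is
$$\frac1\alpha\Bigl(v_jy'_j+\sum_{i\ne j}v_iy'_i-O_{-j}\Bigr).\tag{7}$$
Deleting slots from a plan does not increase its number of segments. So $y'$ is also attainable in the program for the true duration. The truthful report maximizes (7) over that program, and $O_{-j}$ does not depend on the report of $I_j$. Hence no misreport raises the expected utility. ∎

Theorems 5 and 11 show that the best polynomial-time factor in the $k$-segment model is $\Theta(k)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds with or without truthfulness in expectation.

## V. Literature Reviews

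The market comes from [1], whose greedy rule is related to the throughput algorithms of Bar-Noy et al. [10]. Sun et al. [11] obtain a $1-1/e$ guarantee for fixed time intervals with spatial reuse. Hoefer and Kesselheim [12] use linear programming and lottery decompositions for spectrum auctions with conflict graphs.

Without switching, our allocation problem is a separable assignment problem, so [13] and the single-machine scheme of [3] give the factor $e/(e-1)+\varepsilon$. Theorem 11 does not improve the constant at $k=1$. Its role is to determine the growth in $k$.

Kalyanasundaram and Pruhs [2] bound the benefit of migration on identical machines. Megow and Zondervan [14] recently showed that twice as many machines suffice to eliminate it. Karakostas and Kolliopoulos [15] study its benefit for throughput on unrelated machines and under restricted assignment, where a job carries data specific to each machine. In our market, channels differ only in when they are idle. We know of no earlier lower bound for this market that grows with the number of switches, and no earlier constant factor for its free model.

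The closest bounds of linear order concern problems in which the input specifies each job's resources. Bar-Yehuda et al. [16] give a factor $2k$ for jobs made of $k$ fixed intervals. Lee, Svensson and Thiery [17] prove $\Omega(k)$ hardness for $k$-set packing, also starting from constraint satisfaction of bounded degree. Neither result applies directly here, because our jobs cannot name their resources and may be interrupted within a segment.

The conflict graph in Lemma 4 is the consistency graph of Feige et al. [18]. The rings were suggested by the fact that a complete multipartite graph with parts of size $\Delta$ needs only $O(\Delta)$ intervals per vertex, however many parts it has [19]. The new step is to force such a representation through availability alone.

The lottery and payment scheme is that of Lavi and Swamy [7]. The overload count and the elimination order in Lemmas 8 and 10 follow the geometric packing method of Ene, Har-Peled and Raichel [9]. Lemma 7 replaces their geometric assumption. It was suggested by the resemblance of uncrossed schedules to the ABAB-free hypergraphs of [20].

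## VI. Conclusion

We studied the slotted heterogeneous spectrum market of [1] when several channels may serve a request, one at a time. Under standard complexity assumptions, the best factor is $\Theta(k)$ with at most $k-1$ switches, and nearly linear in the number of requests with two channels per request. It is constant when switching is unrestricted. Auctions that are truthful in expectation attain all three orders.

Three questions remain. The first is to close the gap between $k/9$ and $17k+2$. The second is whether deterministic truthful auctions can match the orders in Theorem 11. The third is whether the free model admits an approximation scheme.
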